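# Resilient Angle-Based Localization and Formation Control Without Instantaneous Localizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider planar single-integrator followers that must locate themselves and track a formation from the interior angles of triangles, while asynchronous denial-of-service (DoS) attacks disable triangles. Le-Phan, Lyu and Xie proved asymptotic convergence when the active triangles are localizable for a positive fraction of time, under further dwell-time, nonsingularity, separation and gain conditions. We replace these hypotheses by weaker conditions on the attack. Agents are treated as points. The followers know a common clock and their own desired trajectories, which an initialization stage provides under the earlier hypotheses. The target is generated by a linear exosystem and may translate, rotate, and scale within fixed bounds. First, without disturbances, both errors vanish in finite time from every initial state if the triangles that keep returning connect each follower to a leader. These triangles need not be localizable. Second, if the active triangles are jointly localizable over intervals of bounded length, a second algorithm converges exponentially from every initial state and has a linear gain with respect to sufficiently small angle noise and drift. For attacks with a dwell time, the first condition is necessary for solvability from every starting time, and the second is necessary for exact convergence to be robust.

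**Key words:** Formation control; angle measurements; network localization; denial-of-service attacks; finite-time convergence; robustness.

## 1 Introduction

Interior angles can be measured without ranging, and they are preserved when a formation translates, rotates or changes size. The three angles of a triangle impose a linear equation on its vertices [2]. Such equations underlie simultaneous localization and formation control with angle measurements [3] and related schemes for localizable networks [4,5].

DoS attacks remove some of these equations at times chosen by an adversary. Using the duration model of [6], Le-Phan, Lyu and Xie [1] introduced the resilient simultaneous localization and formation control (RSLAF) problem. Their main result [1, Theorem 3] gives asymptotic convergence, without a rate and without disturbances, under the following hypotheses.

- (H1) The active triangles are localizable during a positive fraction of time.
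- (H2) The attack has a minimum dwell time.
- (H3) In each localizable mode, the localization matrix is nonsingular at every collision-free configuration whose active triangles are nondegenerate.
- (H4) The distances between agents stay bounded away from zero along the closed-loop trajectory.
- (H5) The gains satisfy inequalities involving network-wide quantities.
- (H6) The leaders only translate.

Recent work on related problems also relies on rigidity. The pose observer of [7] is locally exponentially stable over switching graphs that are angle rigid at all times. The bearing-based controller of [8] escapes singular configurations on a fixed rigid graph, assuming separation. It is also known that motion supplies information that a static network lacks. Persistently exciting desired bearings relax rigidity [9], and angles combined with self-displacements determine relative positions under nondegeneracy conditions on the motion [10,11]. We use this last idea. In RSLAF, however, the desired angles are constant. The controller must therefore create the informative motion, keep it informative on whatever set of times the attacker leaves open, and eventually stop it.

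Our contributions hold under Assumptions 1–3 below and are as follows.

1. Without disturbances, RSLAF is solved exactly in finite time whenever the triangles that keep returning connect each follower to a leader (Theorem 1). None of (H1)–(H6) is needed, and the duration and frequency of attacks are otherwise unrestricted.
2. Under joint localizability, which is strictly weaker than (H1), we obtain exponential convergence from every initial state without (H2)–(H6) (Theorem 2). The errors are bounded linearly in the noise and drift, provided these lie below a threshold that depends on the initial error.
3. For attacks satisfying (H2), both conditions are necessary (Theorem 3 and Corollary 1). The first characterizes solvability from every starting time, and the second characterizes robust solvability. The necessity proofs also cover centralized algorithms.

The algorithms differ from that of [1], but they borrow its sensing protocol, its localization residual, its perturbations at odd frequencies, and its idea of an error-dependent amplitude.

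Sections 2 and 3 set up the problem. Sections 4 and 5 present the two algorithms, and Section 6 proves necessity. Section 7 gives examples, and Section 8 concludes. Two technical lemmas are proved in the appendices.

**Notation.** The plane is identified with $\mathbb C$, and $\mathrm i$ is the imaginary unit. We write $\|\cdot\|$ for the Euclidean norm, $(\cdot)^{\mathsf H}$ for the conjugate transpose, $\mathbf 1$ for the all-ones vector, and $|E|$ for the Lebesgue measure of $E\subset\mathbb R$. Indices of vectors in $\mathbb C^3$ are taken modulo 3.

## 2 Preliminaries and Background

### 2.1 Triangles and Angle-Induced Equations

For $x,y\in\mathbb C^3$, define
$$\langle x\rangle=\max_{i,j}|x_i-x_j|,\qquad \Delta(x)=\operatorname{Im}\sum_j\bar x_jx_{j+1},\qquad [x,y]=\sum_jx_j(y_{j+1}-y_{j-1}).$$
All three quantities are invariant under translations. The first is the diameter of the triangle $x$, and the second is twice its signed area. The third is bilinear and antisymmetric, and it equals $(x_2-x_1)(y_3-y_1)-(x_3-x_1)(y_2-y_1)$. If $\langle x\rangle\ne0$, then $[x,y]=0$ exactly when $y=\beta x+\beta'\mathbf 1$ for some $\beta,\beta'\in\mathbb C$.

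The signed interior angles of $x$ are
$$\alpha_j(x)=\arg\frac{x_{j-1}-x_j}{x_{j+1}-x_j},\qquad j=1,2,3.$$
If two vertices coincide, all three angles are recorded as $0$. The angle-induced equation of [2] corresponds to the row vector $r(\alpha)$ given by
$$r(\alpha)y=\sin\alpha_3\,(y_3-y_1)-\sin\alpha_2\,e^{\mathrm i\alpha_1}(y_2-y_1).\tag{1}$$

**Lemma 1.** *Let $r=r(\alpha(x))$ and $\tilde r=r(\tilde\alpha)$, where each $\tilde\alpha_j$ is within $\nu$ of $\alpha_j(x)$ modulo $2\pi$. Put $P(x)=|x_1-x_3||x_2-x_3|$. For all $y\in\mathbb C^3$:*

- *(a) $rx=0$ and $\Delta(x)=P(x)\sin\alpha_3(x)$.*
- *(b) $\langle x\rangle|ry|\ge|\sin\alpha_3(x)|\,|[x,y]|$ and $\langle x\rangle^3|ry|\ge|\Delta(x)[x,y]|$.*
- *(c) $\|\tilde r\|^2\le6$, $|\tilde ry|\le2\langle y\rangle$ and $|\tilde ry-ry|\le3\nu\langle y\rangle$.*

**Proof.** Part (c) follows directly from (1). If two vertices coincide, (a) and (b) are trivial. Otherwise $\sin\alpha_j=\Delta(x)/(|x_{j-1}-x_j||x_{j+1}-x_j|)$, and substitution into (1) gives
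$$ry=\frac{\sin\alpha_3(x)}{x_2-x_1}\,[x,y].\tag{2}$$
These identities imply (a) and (b). ∎

### 2.2 Target Formation, Localizability and Anchoring

Agents $1,\dots,n_l$, with $n_l\ge2$, are leaders. The other $n_f=n-n_l$ agents are followers. Let $\mathcal T$ be a set of $q$ ordered triples of agents, called triangles, each containing a follower. Follower $i$ lies in $q_i\ge1$ triangles. For $y\in\mathbb C^n$ and $\tau\in\mathcal T$, let $y_\tau\in\mathbb C^3$ be the restriction of $y$ to $\tau$. Let $\mathcal Y$ be the space of vectors in $\mathbb C^n$ that vanish on the leaders.

**Assumption 1.** The target is
$$p^*(t)=\gamma(t)z+o(t)\mathbf 1,\qquad 0<\underline\gamma\le|\gamma(t)|\le\overline\gamma,$$
where $\gamma(t),o(t)\in\mathbb C$, the vector $z\in\mathbb C^n$ has distinct entries, and $\Delta(z_\tau)\ne0$ for all $\tau\in\mathcal T$. Each leader satisfies $p_i=p_i^*$ and $\dot p_i=F_i\zeta$, where $\dot\zeta=S\zeta$, $\zeta\in\mathbb R^l$, and $S$, $F_i$ are constant.

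The setting of [1, Theorem 3] has $\gamma\equiv1$. Let $\mathcal L$ be the complex span of the functions $s^je^{\lambda s}$ with $0\le j\le l$ and $\lambda\in\operatorname{spec}(S)\cup\{0\}$. This space is finite-dimensional and shift-invariant. It contains $\gamma=(p_1-p_2)/(z_1-z_2)$.

**Definition 1.** A set $\mathcal S\subseteq\mathcal T$ is *localizable* if $\sum_{\tau\in\mathcal S}|[z_\tau,y_\tau]|$ is a norm on $\mathcal Y$. It is *anchored* if $\sum_{\tau\in\mathcal S}\langle y_\tau\rangle$ is a norm on $\mathcal Y$.

By (2), localizability is the condition $L_{ff}(\alpha^*)>0$ of [1,2]. Anchoring only says that each follower is joined to some leader by a chain of triangles in which consecutive triangles share a vertex. Every localizable set is anchored.

### 2.3 Denial-of-Service Attacks

We use the all-or-nothing protocol of [1]: a triangle is *active* when none of its links is attacked, and only active triangles yield measurements. Let $\chi_\tau(t)\in\{0,1\}$ indicate that $\tau$ is active. These signals are only assumed measurable. A triangle is *recurrent* if $\int_t^\infty\chi_\tau>0$ for all $t$.

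**Definition 2.** An attack is *recurrently anchored* if its recurrent triangles form an anchored set. It is *jointly anchored* (respectively, *jointly localizable*) if there are an integer $N\ge1$ and $\mu>0$ such that
$$\mathcal S(t)=\Big\{\tau:\int_t^{t+N}\chi_\tau\ge\mu\Big\}$$
is anchored (respectively, localizable) for every $t\ge0$.

The joint conditions are analogues of joint connectivity in consensus [12]. Jointly localizable attacks are jointly anchored. Since $\mathcal T$ is finite, jointly anchored attacks are recurrently anchored.

**Lemma 2.** *Suppose, as in [1, Assumption 2], that in every interval of length $T$ the active set fails to be localizable for a time of at most $\epsilon+T/T_d$, where $T_d>1$. Then the attack is jointly localizable.*

**Proof.** Choose $N$ with $N(1-1/T_d)-\epsilon\ge1$. There are $2^q$ sets of triangles. Hence, in every interval of length $N$, some localizable set is active for a time of at least $\mu=2^{-q}$. ∎

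## 3 Problem Formulation

The followers obey
$$\dot p_i=u_i+d_i,$$
where $u_i$ is expressed in the global frame, as in [1], and $d_i$ is an unknown drift. The disturbances are measurable. They have *size* $\nu$ if $|d_i|\le\nu$ and each measured angle is within $\nu$ of the true one. Follower $i$ keeps a position estimate $\hat p_i$, and $\hat p_i=p_i$ for leaders.

**Assumption 2.** While $\tau$ is active, its followers can exchange messages and receive those of its leaders. In particular, they have its three measured angles $\tilde\alpha_\tau$ and the estimates $\hat p_\tau$.

**Assumption 3.** The followers share a clock, and follower $i$ knows $S$ and its own desired trajectory $p_i^*(\cdot)$.

In [1], the desired trajectories are obtained in a finite initialization stage, after which the time origin is reset. We do the same. The following stage has no gains and works under the hypotheses of [1]. Each leader sends $(S,F_i,\zeta,p_i)$, from which its whole trajectory can be computed. Over active triangles, the followers store and forward these messages and the desired angles of their triangles. Each follower also adopts the clock of the lowest-indexed follower it has heard of.

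**Lemma 3.** *If the recurrent triangles form a localizable set, then after a finite time each follower $i$ knows $S$ and $p_i^*(\cdot)$, and followers in an active triangle always have the same clock.*

**Proof.** There are finitely many messages and clocks, so after some time no follower learns anything new. From then on, followers in an active triangle have the same data and clock.

Let $U$ be the set of followers reached from $i$ by chains of recurrent triangles that overlap in followers. Follower $i$ knows the desired angles of all recurrent triangles meeting $U$, and the trajectories of their leaders. The equations $r(\alpha(z_\tau))p_\tau^*(t)=0$ for these triangles determine $p^*$ on $U$. Indeed, a nonzero solution of the homogeneous system, extended by zero, would contradict localizability. ∎

Groups that end with different clocks never interact again and can be treated as separate formations. If the recurrent set is only anchored, each follower still hears from a leader, but the surviving angles do not determine the target. In that case the target must be supplied separately, for example in the leaders' messages or in advance.

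An *algorithm* is a deterministic causal rule that produces $u$ and $\hat p$ from the available data. An *execution* is a closed-loop trajectory.

**Problem 1.** Design an algorithm such that, for $\nu=0$ and every $p(0)$, executions exist for all time and satisfy $\hat p-p\to0$ and $p-p^*\to0$. The solution is *robust* if, in addition, for each $p(0)$ there are $\nu,K>0$ such that $\|p(t)-p^*(t)\|\le K$ at all times under all disturbances of size $\nu$.

## 4 Finite-Time Resilient Localization and Formation Control

### 4.1 Motion Law

Both algorithms work in windows $[k,k+1)$, $k=0,1,\dots$. The window length is the unit of time. It is chosen short enough that $|\operatorname{Im}\lambda|\le2$ for all eigenvalues $\lambda$ of $S$.

Assign odd positive integers $\omega_i$ to the followers, distinct within each triangle, and put $\varphi_i(s)=e^{2\pi\mathrm i\omega_is}$. Define
$$e_k=\hat p(k)-p(k)\in\mathcal Y,\qquad c_k=\hat p(k)-p^*(k)\in\mathcal Y.$$
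Follower $i$ knows $c_{k,i}$. Given an amplitude $a_{k,i}\in[0,1]$, it applies, for $0\le s<1$,
$$u_i(k+s)=\dot p_i^*(k+s)-c_{k,i}+a_{k,i}\varphi_i'(s),\qquad \dot{\hat p}_i=u_i.\tag{3}$$
Put $D_k(s)=\int_k^{k+s}d$. With zero amplitude and drift for the leaders, we obtain
$$\begin{aligned}\hat p_i(k+s)&=p_i^*(k+s)+(1-s)c_{k,i}+a_{k,i}(\varphi_i(s)-1),\\ p(k+s)&=\hat p(k+s)-e_k+D_k(s).\end{aligned}\tag{4}$$
Thus each estimate reaches its target at the end of the window. It may then be corrected by a jump. The inputs within a window are fixed at its start, so executions exist and are unique.

Let $E_{k,\tau}=\{s\in[0,1):\chi_\tau(k+s)=1\}$ and $\tilde r_\tau=r(\tilde\alpha_\tau)$. Each follower of $\tau$ accumulates
$$\Omega_{k,\tau}=\int_{E_{k,\tau}}\tilde r_\tau^{\mathsf H}\tilde r_\tau\,ds,\qquad w_{k,\tau}=\int_{E_{k,\tau}}\tilde r_\tau^{\mathsf H}\tilde r_\tau\hat p_\tau\,ds,$$
where the integrands are evaluated at time $k+s$. No communication is needed at the end of a window. Lemma 1(a),(c) and (4) give
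$$\|w_{k,\tau}-\Omega_{k,\tau}e_{k,\tau}\|\le\sqrt6\,\nu\Big(4+3\sup_s\langle p_\tau(k+s)\rangle\Big).\tag{5}$$

The next lemma extends the frequency argument of [1, Lemma 9]. There the perturbation prevents a triangle from staying collinear. Here it also exposes every error that is not a common translation of the triangle.

**Lemma 4.** *Consider a triangle $x$ with $x_j=v_j+a_j\varphi_j$ and $v_j\in\mathcal L$, where $U=\{j:a_j\neq0\}$ is a nonempty set of its followers and $a_j>0$ on $U$. If $U=\{j\}$, suppose that $v_{j-1}(1)\ne v_{j+1}(1)$. Let $y\in\mathbb C^3$ vanish outside $U$, with $\langle y\rangle\ne0$. Then the analytic function $s\mapsto\Delta(x(s))[x(s),y]$ is not identically zero.*

**Proof.** See Appendix A. ∎

### 4.2 Algorithm and Convergence

**Algorithm 1.** Let $\mathcal C_k$ be the set of *certified* agents, with $\mathcal C_0$ the set of leaders. Followers announce their status over active triangles.

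1. In window $k$, apply (3) with $a_{k,i}=0$ if $i\in\mathcal C_k$ and $a_{k,i}=1$ otherwise.
2. At time $k+1$, each follower $i\notin\mathcal C_k$ looks for a triangle $\tau\ni i$ that meets $\mathcal C_k$ and has $|E_{k,\tau}|>0$.
3. If there is one, put $U=\tau\setminus\mathcal C_k$. The follower subtracts its entry of $(\Omega_{k,\tau}^{UU})^{-1}w_{k,\tau}^U$ from $\hat p_i$ and becomes certified permanently. Superscripts select the rows and columns in $U$.

**Theorem 1.** *Let Assumptions 1–3 hold, let $\nu=0$, and let the attack be recurrently anchored. Then Algorithm 1 is well defined, and there is a finite time $T^*$, independent of $p(0)$ and $\hat p(0)$, such that*
$$\hat p(t)=p(t)=p^*(t)\qquad\text{for all }t\ge T^*.$$
*If the attack is jointly anchored, one can take $T^*=n_fN+1$.*

**Proof.** The proof has two parts.

• **Part 1:** Certified estimates are exact.

Suppose that $e_k$ vanishes on $\mathcal C_k$, as it does for $k=0$. Take $\tau$ and $U$ as in the algorithm. By (4), after subtracting $o(k+s)$, the triangle $p_\tau(k+s)$ has the form in Lemma 4. If $U$ has one element, the other two vertices reach their distinct targets at $s=1$, so the lemma's extra hypothesis holds.

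Let $y\ne0$ be supported on $U$. Since $U\ne\tau$, we have $\langle y\rangle\ne0$. By Lemmas 4 and 1(b), $\tilde r_\tau y$ vanishes at only finitely many times in the window. As $|E_{k,\tau}|>0$, it follows that $y^{\mathsf H}\Omega_{k,\tau}y>0$. Hence $\Omega^{UU}_{k,\tau}$ is invertible. By (5), $w_{k,\tau}^U=\Omega_{k,\tau}^{UU}e_k^U$, so the correction removes the error exactly. Thus $e_{k+1}$ vanishes on $\mathcal C_{k+1}$.

• **Part 2:** All followers become certified.

The sets $\mathcal C_k$ increase and depend only on the attack. If their limit $\mathcal C$ missed a follower, anchoring would give a recurrent triangle meeting both $\mathcal C$ and its complement. That triangle would certify another follower, a contradiction.

Under joint anchoring, the same argument with $\mathcal S(k)$ shows that a new follower is certified within every $N$ windows until none remains. Finally, once all followers are certified, (4) gives $p=p^*$ one window later and thereafter. ∎

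**Remark 1.** In Theorem 1, the gaps between active periods may grow without bound, and the total active time over $[0,\infty)$ may be arbitrarily small. The result relies on exact data, since $\Omega^{UU}_{k,\tau}$ can be ill-conditioned.

## 5 Robust Resilient Localization and Formation Control

### 5.1 Algorithm Design

The second algorithm inverts no matrices. Its residual is zero on collinear triangles, so it needs a separate signal to raise the amplitude there. We use the mismatch
$$\varepsilon_\tau=\big|\Delta(\hat p_\tau)-P(\hat p_\tau)\sin\tilde\alpha_{\tau,3}\big|,\qquad B_{k,\tau}=\int_{E_{k,\tau}}\varepsilon_\tau\,ds.$$
This compares the measurement with the estimated triangle rather than the desired one. By Lemma 1(a), it vanishes when estimates and measurements are exact, whatever the perturbation. The perturbation therefore cannot sustain itself, and no small-gain condition is needed.

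**Algorithm 2.** Fix $k_P\in(0,1/6]$ and $\eta\in[0,1]$, and set $b_{0,i}=0$. In window $k$, apply (3) with $a_{k,i}=\max\{\eta,b_{k,i}\}$. At its end, set
$$\begin{aligned}\hat p_i(k+1)&=p_i^*(k+1)-\frac{k_P}{q_i}\sum_{\tau\ni i}(w_{k,\tau})_i,\\ b_{k+1,i}&=\min\Big\{1,\ \max\big\{\tfrac12b_{k,i},\ \max_{\tau\ni i}B_{k,\tau}\big\}\Big\}.\end{aligned}\tag{6}$$

The sum in (6) is the localization term of [1] integrated over a window. The weights $1/q_i$ come from diagonally relaxed projection methods [13].

Put
$$J_{k,\tau}=e_{k,\tau}^{\mathsf H}\Omega_{k,\tau}e_{k,\tau}=\int_{E_{k,\tau}}|\tilde r_\tau e_{k,\tau}|^2\,ds.$$
From now on, constants may depend on $\mathcal T$, $z$, $S$, $\underline\gamma$, $\overline\gamma$ and the design parameters.

**Lemma 5.** *Let $R\ge1$ and $m\in(0,1]$. There is $b^*\in(0,1]$ such that, for every $a\in(0,1]$, there are $C,\nu_0>0$ with the following properties. Whenever $\|e_k\|,\|c_k\|\le R$, $\nu\le\nu_0$ and $|E_{k,\tau}|\ge m$:*

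- *(a) If $a_{k,i}\ge a$ for all followers $i$ of $\tau$, then $\langle e_{k,\tau}\rangle\le C\sqrt{J_{k,\tau}}$.*
- *(b) If $B_{k,\tau}<b^*$, then $|[z_\tau,e_{k,\tau}]|\le C(\sqrt{J_{k,\tau}}+\nu)$.*

**Proof.** See Appendix B. ∎

Part (b) involves the desired shape $z_\tau$, although the angles are measured on the actual triangle. This is why (H3) is unnecessary.

### 5.2 Convergence and Robustness

**Theorem 2.** *Let Assumptions 1–3 hold and run Algorithm 2. Suppose that either*

- *(i) the attack is jointly localizable and $\eta=0$, or*
- *(ii) the attack is jointly anchored and $\eta>0$.*

*Then there is $\rho\in(0,1)$ with the following property. For every $R\ge1$ there are $C,\nu_0>0$ such that, if*
$$\Lambda:=\|\hat p(0)-p(0)\|+\|p(0)-p^*(0)\|\le R$$
*and the disturbances have size $\nu\le\nu_0$, then for every follower $i$ and all $t\ge0$,*
$$|\hat p_i(t)-p_i(t)|\le C(\rho^t\Lambda+\nu),\qquad |p_i(t)-p_i^*(t)|\le C(\rho^t\Lambda+\nu)+2\eta.\tag{7}$$
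*The constants depend on the attack only through $N$ and $\mu$. In case (i), Problem 1 is therefore solved robustly, at an exponential rate independent of the initial state.*

**Proof.** Define
$$\|y\|_Q^2=\sum_iq_i|y_i|^2=\sum_\tau\|y_\tau\|^2\quad(y\in\mathcal Y),\qquad V_k=\|e_k\|_Q,\qquad W_k=k_P\sum_\tau J_{k,\tau}.$$
Put $R_1=\sqrt q\,R$, $R_2=2R_1+3$, $m=\mu/N$ and $H=(q+1)N$. In Parts 1 and 2 we assume that $\|e_k\|,\|c_k\|\le R_2$ in the windows considered; Part 3 verifies this. The constant $C$ may increase, and $\nu_0\le n^{-1/2}$ may decrease, finitely many times.

• **Part 1:** Estimates over one window.

By Lemma 1(c), $M_\tau=k_P\Omega_{k,\tau}$ satisfies $0\le M_\tau\le I$. Define $e^+\in\mathcal Y$ by
$$e_i^+=\frac1{q_i}\sum_{\tau\ni i}\big((I-M_\tau)e_{k,\tau}\big)_i.$$
Convexity of $|\cdot|^2$, together with $(I-M_\tau)^2\le I-M_\tau$ and $M_\tau^2\le M_\tau$, gives
$$\|e^+\|_Q^2\le\sum_\tau\|(I-M_\tau)e_{k,\tau}\|^2\le V_k^2-W_k,\qquad \|e^+-e_k\|_Q^2\le\sum_\tau\|M_\tau e_{k,\tau}\|^2\le W_k.$$
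By (4)–(6), $\|e_{k+1}-e^+\|_Q\le C\nu$. Hence
$$V_{k+1}\le\sqrt{V_k^2-W_k}+C\nu,\qquad \|e_{k+1}-e_k\|\le\sqrt{W_k}+C\nu.\tag{8}$$
Also, (4) gives $c_{k+1}=e_{k+1}-e_k+D_k(1)$, so
$$\|c_{k+1}\|\le V_{k+1}+V_k+\sqrt n\,\nu.\tag{9}$$

• **Part 2:** Contraction over $H$ windows.

Consider the windows $k_0\le k<k_0+H$, and let $W$ be the sum of their $W_k$. By (8), in these windows,
$$\|e_k-e_{k_0}\|\le C(\sqrt W+\nu).\tag{10}$$
We claim that
$$V_{k_0}\le C(\sqrt W+\nu).\tag{11}$$

In case (ii), each $\tau\in\mathcal S(k_0)$ has a window $k$ with $|E_{k,\tau}|\ge m$. Lemma 5(a) with $a=\eta$, followed by (10), gives $\langle e_{k_0,\tau}\rangle\le C(\sqrt W+\nu)$. Since $\mathcal S(k_0)$ is anchored and there are finitely many anchored sets, (11) follows from Definition 1.

In case (i), consider the localizable sets $\mathcal S_j=\mathcal S(k_0+jN)$ for $0\le j\le q$. Their successive unions are nonempty subsets of a set with $q$ elements, so they cannot grow $q$ times. Thus some $\mathcal S_j$ is contained in $\mathcal S_0\cup\dots\cup\mathcal S_{j-1}$. Each $\tau\in\mathcal S_j$ then has two windows $k_1<k_2$, each with active time at least $m$. There are two possibilities.

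- If $B_{k_1,\tau}<b^*$, Lemma 5(b) gives $|[z_\tau,e_{k_1,\tau}]|\le C(\sqrt W+\nu)$.
- Otherwise, (6) gives $a_{k_2,i}\ge2^{-H}b^*$ for all followers of $\tau$. Lemma 5(a) with $a=2^{-H}b^*$ gives $|[z_\tau,e_{k_2,\tau}]|\le2\langle z_\tau\rangle\langle e_{k_2,\tau}\rangle\le C\sqrt W$.

In both cases, (10) yields $|[z_\tau,e_{k_0,\tau}]|\le C(\sqrt W+\nu)$. Since $\mathcal S_j$ is localizable, (11) follows.

Squaring the first inequality in (8) and summing gives
$$V_{k_0+H}^2\le V_{k_0}^2-W+C\nu(V_{k_0}+\nu).$$
By (11), $W\ge2\kappa V_{k_0}^2-\nu^2$ for a constant $\kappa\in(0,1/2]$. Young's inequality now gives
$$V_{k_0+H}\le\sqrt{1-\kappa}\,V_{k_0}+C\nu.\tag{12}$$

• **Part 3:** Boundedness and exponential decay.

Suppose that $V_{k_0}\le R_1$ and $\|c_{k_0}\|\le R_2$, as holds for $k_0=0$. For small $\nu_0$, applying (8) and (9) one window at a time gives $V_k\le R_1+1$ and $\|c_k\|\le R_2$ for $k_0\le k\le k_0+H$. Thus (12) applies, and it gives $V_{k_0+H}\le R_1$ for small $\nu_0$. By induction, the bounds assumed above hold in all windows, and
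$$V_k\le C(\rho_R^kV_0+\nu)$$
for some $\rho_R<1$ depending on $R$.

To remove this dependence, choose $k_R\ge1$ and decrease $\nu_0$, depending only on $R$, so that $V_{k_R-1},V_{k_R}\le1$. Then $\|c_{k_R}\|\le3$. The argument so far is invariant under shifts of $k$ and uses only that the initial values of $b$ lie in $[0,1]$. We may therefore restart it at $k_R$ with the constants for $R=1$. Absorbing the first $k_R$ windows into $C$, we obtain
$$V_k\le C(\rho^k\Lambda+\nu),\qquad \rho=\max\{\rho_1,3/4\}.\tag{13}$$

• **Part 4:** The tracking error.

By Lemma 1(a) and (4),
$$\varepsilon_\tau\le|\Delta(\hat p_\tau)-\Delta(p_\tau)|+|P(\hat p_\tau)-P(p_\tau)|+P(\hat p_\tau)\nu\le C(V_k+\nu).$$
Thus $b_{k+1,i}\le b_{k,i}/2+C(V_k+\nu)$. Since $\rho>1/2$, (13) gives $b_{k,i}\le C(\rho^k\Lambda+\nu)$. By (9) and $\|c_0\|\le\Lambda$, the same bound holds for $\|c_k\|$. Substitution into (4), with $|\varphi_i-1|\le2$, proves (7). ∎

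**Remark 2.** By Lemmas 2 and 3, Theorems 1 and 2(i) apply to every formation and attack covered by [1, Theorem 3]. Neither algorithm uses $N$, $\mu$, $\nu$, or an eigenvalue of a network matrix.

**Remark 3 (Collisions).** The convergence proofs remain valid if agents coincide. We do not claim collision avoidance from arbitrary initial states. For Algorithm 2, (7) gives
$$|p_i(t)-p_j(t)|\ge\underline\gamma|z_i-z_j|-2C(\Lambda+\nu)-4\eta,$$
which excludes collisions when the right-hand side is positive.

## 6 Necessity of the Attack Conditions

In this section an algorithm may be centralized, have unlimited memory, and know $p^*$ and the attack in advance. Its measurements are still the angles of active triangles. For an interval $I$, let $\mathcal T(I)$ be the set of triangles that are active at some time in $I$.

**Theorem 3.** *Let Assumption 1 hold.*

- *(a) If $\mathcal T([0,\infty))$ is not anchored, no algorithm solves Problem 1.*
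- *(b) If $\mathcal T(I)$ fails to be localizable for arbitrarily long intervals $I$, no algorithm solves Problem 1 robustly.*

**Proof.** (a) Choose $0\ne y\in\mathcal Y$ that is constant on every triangle of $\mathcal T([0,\infty))$. If $p$ is a disturbance-free execution, then $p+y$ is another, with the same measurements and inputs. They cannot both converge to $p^*$.

(b) Let $p$ be a disturbance-free execution with $p-p^*\to0$. Given $\nu,K>0$, fix $T>2(K+1)/\nu$. Taking the final parts of long intervals, we find times $t_h\to\infty$ and one nonlocalizable set $\mathcal S$ with $\mathcal T([t_h,t_h+T])=\mathcal S$ for all $h$. Choose a unit vector $y\in\mathcal Y$ with
$$y_\tau=\beta_\tau z_\tau+\beta'_\tau\mathbf 1\qquad(\tau\in\mathcal S).$$

The functions $\gamma(t_h+\cdot)$ are bounded in the finite-dimensional space $\mathcal L$. Along a subsequence, they converge uniformly on $[0,T]$ to some $g\in\mathcal L$ with $|g|\ge\underline\gamma$. For $\beta_\tau\ne0$, the curve $\{-g(s)/(\nu s\beta_\tau):0<s\le T\}$ has zero area. We can therefore choose $\xi\in\mathbb C$ with $1/2\le|\xi|\le1$ such that
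$$g(s)+\nu s\xi\beta_\tau\ne0\qquad(0\le s\le T,\ \tau\in\mathcal S).$$

Define $p'=p$ up to time $t_h$, and $p'(t_h+s)=p(t_h+s)+\nu s\xi y$ for $0\le s\le T$. This trajectory is produced by the same inputs and a drift of size $\nu$. Up to translations, as $h\to\infty$,
$$p_\tau(t_h+s)\to g(s)z_\tau,\qquad p'_\tau(t_h+s)\to\big(g(s)+\nu s\xi\beta_\tau\big)z_\tau$$
uniformly in $s$, for $\tau\in\mathcal S$. Both factors are bounded away from zero. Hence the angles of both triangles converge uniformly to those of $z_\tau$.

For large $h$, angle noise of size $\nu$ therefore makes the measurements along $p'$ equal to those along $p$. By causality, $p'$ is an execution on $[0,t_h+T]$. Its final tracking error is at least $\nu T/2-1>K$. ∎

An attack has a *dwell time* $T_s>0$ if the active set is piecewise constant and right-continuous, with switching instants at least $T_s$ apart. This is hypothesis (H2).

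**Corollary 1.** *Let Assumptions 1–3 hold, and fix any attack with a dwell time.*

- *(a) Problem 1 is solvable from every starting time, without earlier measurements, if and only if the attack is recurrently anchored.*
- *(b) Problem 1 is robustly solvable if and only if the attack is jointly localizable.*

**Proof.** Sufficiency follows from Theorems 1 and 2(i), whose hypotheses are preserved by forward time shifts.

For necessity in (a), a dwell time implies that only recurrent triangles are active after some time $t_0$. Apply Theorem 3(a) from $t_0$.

For necessity in (b), Theorem 3(b) gives $T$ such that $\mathcal T(I)$ is localizable for every interval $I$ of length $T$. A triangle active at some time in $[t+T_s,t+T_s+T]$ is active for at least $T_s$ within $[t,t+T+2T_s]$. Thus Definition 2 holds with $\mu=T_s$ and any integer $N\ge T+2T_s$. ∎

In particular, the residual oscillation in Theorem 2(ii) cannot in general be removed while keeping robustness.

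## 7 Illustrative Examples

Consider the seven-agent formation of [1, Section 6], with leaders $1,2$ and triangles $124$, $134$, $135$, $246$, $347$. The full set is localizable. Each attack below breaks localizability at every instant, so [1, Theorem 3] applies to none of them.

**Alternating jamming.** The attacker jams links $(1,5)$ and $(2,6)$ in turn, periodically. At every instant, follower $5$ or follower $6$ has no active triangle. Every triangle is active during part of each period, so the attack is jointly localizable. Algorithm 2 with $\eta=0$ converges exponentially and is robust.

**Permanent loss of link $(1,4)$.** Only $135$, $246$ and $347$ survive. They give three complex equations for five unknown positions, so they are not localizable. They are anchored. Given the desired trajectories and exact data, Algorithm 1 certifies followers $3$–$6$ at time $1$ and follower $7$ at time $2$. Both errors are zero from time $3$ on. By Corollary 1, no exactly convergent algorithm is robust here, while Theorem 2(ii) gives robust tracking up to $2\eta$.

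**Permanent loss of link $(3,7)$.** Follower $7$ lies in no active triangle. The surviving set is not anchored, and Problem 1 has no solution.

## 8 Conclusion

For point agents that know a common clock and their exosystem-generated targets, instantaneous localizability is not needed for RSLAF. With exact data, recurrent connection to a leader through triangles gives finite-time convergence. Joint localizability gives exponential convergence that withstands small noise and drift. For attacks with a dwell time, these conditions characterize solvability from every starting time and robust solvability, respectively. Collision avoidance from arbitrary initial states and explicit values for the constants in Theorem 2 are not addressed here.

## Appendix A. Proof of Lemma 4

Both factors are analytic, so it suffices to show that neither vanishes identically. Call $\operatorname{Im}\lambda$ the frequency of $s^je^{\lambda s}$. Such functions are linearly independent on every interval, and those spanning $\mathcal L$ have frequencies in $[-2,2]$.

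Expanding the area gives
$$\Delta(x)=\Delta(v)+\sum_ja_j\operatorname{Im}\big(\varphi_j\,\overline{(v_{j-1}-v_{j+1})}\big)+\sum_ja_ja_{j+1}\sin\big(2\pi(\omega_{j+1}-\omega_j)s\big),$$
where terms with zero amplitude are omitted. The frequencies of $\Delta(v)$ lie in $[-4,4]$. Those of the first sum lie within $2$ of odd multiples of $2\pi$. Those of the second sum are nonzero even multiples of $2\pi$. Since $2\pi-2>4$, these three ranges are disjoint.

Suppose that $U$ has at least two elements. The pair in $U$ with the largest frequency difference contributes a term to the second sum that no other term can cancel. Hence $\Delta(x)\not\equiv0$. For $j\in U$, the coefficient of $\varphi_j$ in $[x,y]$ is $a_j(y_{j+1}-y_{j-1})$. If two of these coefficients vanished, we would have $\langle y\rangle=0$. Hence $[x,y]\not\equiv0$.

Suppose that $U=\{j\}$. The part of $\Delta(x)$ with frequencies within $2$ of $2\pi\omega_j$ is $\frac{a_j}{2\mathrm i}\varphi_j\overline{(v_{j-1}-v_{j+1})}$, which is nonzero at $s=1$. Hence $\Delta(x)\not\equiv0$. Finally, $[x,y]=y_j(v_{j-1}-v_{j+1})$ is nonzero at $s=1$. ∎

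## Appendix B. Proof of Lemma 5

We use the following qualitative form of a Remez-type inequality.

*Claim.* Let $\mathcal K$ be a compact subset of $C[0,1]$ whose members are analytic and not identically zero. Then there is $\theta\in(0,1]$ such that $|\{s:|f(s)|<\theta\}|\le m/4$ for all $f\in\mathcal K$.

Otherwise there are $f_h\in\mathcal K$ with $|\{|f_h|<1/h\}|>m/4$. A subsequence converges uniformly to some $f\in\mathcal K$. Then $|\{|f|\le\delta\}|\ge m/4$ for every $\delta>0$. Thus $f$ vanishes on a set of positive measure, contradicting analyticity. This proves the claim.

Fix $\tau$ and $k$, drop these subscripts, and subtract $o(k+s)$ from all positions. By (4), the estimated and actual triangles are
$$\hat x_j(s)=g(s)z_j+(1-s)c_j+a_j(\varphi_j(s)-1),\qquad x=\hat x-e+D.$$
Here $g=\gamma(k+\cdot)$ lies in the compact set $\{g\in\mathcal L:\underline\gamma\le|g|\le\overline\gamma\text{ on }[0,1]\}$. The parameters $e$, $c$ and $a_j$ also range over compact sets and vanish at leaders. Taking $\nu_0\le1$, both $x$ and $\hat x$ are uniformly bounded. Write $r=r(\alpha(x))$.

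**(a)** We may assume $\langle e\rangle\ne0$. Put $y=e/\langle e\rangle$ if $\tau$ contains a leader, and $y=(e-e_1\mathbf 1)/\langle e\rangle$ otherwise. Then $y$ vanishes at leaders, $\langle y\rangle=1$, and $\max_j|y_j|\le1$.

Let $y$ and the other parameters range over their compact sets, with follower amplitudes in $[a,1]$. The functions
$$f=\Delta(\hat x-e)\,[\hat x-e,y]$$
form a compact family. None is identically zero, by Lemma 4. The extra hypothesis of that lemma holds because two leaders have distinct positions $g(1)z_j$ at $s=1$.

By the claim, $|f|\ge\theta$ on a subset of $E$ of measure at least $m/2$. Since $|D_j|\le\nu$, we have $|\Delta(x)[x,y]|\ge\theta/2$ there when $\nu_0$ is small. Lemma 1(b) then gives $|ry|\ge\theta'$ for a constant $\theta'>0$. If $\nu_0\le\theta'/6$, Lemma 1(c) gives $|\tilde ry|\ge\theta'/2$. As $\tilde re=\langle e\rangle\tilde ry$, integration yields $J\ge m\theta'^2\langle e\rangle^2/8$.

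**(b)** Let the follower amplitudes range over $[0,1]$. The functions $\Delta(\hat x)$ form a compact family, and $\Delta(\hat x(1))=|g(1)|^2\Delta(z)\ne0$. The function $[\hat x,e]$ lies in the finite-dimensional space spanned by $\mathcal L$ and the $\varphi_j$, and it equals $g(1)[z,e]$ at $s=1$.

Apply the claim to the first family and to the unit sphere of this space in the supremum norm. We obtain $\theta\in(0,1]$, independent of $a$, such that outside a set of measure at most $m/2$,
$$|\Delta(\hat x)|\ge\theta,\qquad |[\hat x,e]|\ge\theta\underline\gamma\,|[z,e]|.\tag{14}$$

Put $b^*=\theta m/8$. If $B<b^*$, then $\varepsilon\ge\theta/2$ on a subset of $E$ of measure less than $m/4$. Hence (14) and $\varepsilon<\theta/2$ hold together on a set $E'\subseteq E$ with $|E'|\ge m/4$.

On $E'$ we have $P(\hat x)|\sin\tilde\alpha_3|\ge\theta/2$. Since $P(\hat x)$ is bounded, $|\sin\alpha_3(x)|$ is bounded below by a positive constant when $\nu_0$ is small. Lemma 1(b),(c) now gives
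$$|[x,e]|\le C(|\tilde re|+\nu)\qquad\text{on }E'.$$
Since $[e,e]=0$, we have $[x,e]=[\hat x,e]+[D,e]$, and $|[D,e]|\le C\nu$. Together with (14), this gives $|[z,e]|\le C(|\tilde re|+\nu)$ on $E'$. Squaring and integrating over $E'$ proves (b).

There are finitely many triangles, so all constants can be chosen independently of $\tau$. ∎
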